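# Computing Exact Equilibria of Extensive Two-Person Games Is Hard for Every Positive Observation Delay

Claude

*Autonomous unpublished manuscript*

This paper studies extensive games without chance moves in which two players alternate on a complete tree with $m$ choices per move, and each observes everything except the last $d$ moves of the opponent. For $d=0$, backward induction finds an equilibrium in linear time. For all fixed $m\ge2$ and $d\ge1$ with $(m,d)\ne(2,1)$, finding an exact Nash equilibrium is shown to be PPAD-complete, even if the tree is given explicitly and all payoffs are integers from 1 to 7. The remaining case, with binary choices and only the last move hidden, is shown to be hard for the class UEOPL. These are the trees on which von Stengel, van den Elzen, and Talman tested their sequence form algorithm. All results concern the worst case.

**Keywords:** Computational complexity, delayed observation, extensive game, Nash equilibrium, PPAD.

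## 1. Introduction

In this paper we show that a bounded delay in observing the opponent makes it hard to compute an exact equilibrium of a two-person game. The games have perfect recall, no chance moves, and seven possible payoffs. Their trees are complete, so the length of a play is only logarithmic in the size of the input. With three choices per move and a delay of one move, or two choices and a delay of two moves, these games are as hard as arbitrary bimatrix games. With two choices and a delay of one move, they are at least as hard as linear complementarity problems with a P-matrix and as simple stochastic games.

The question comes from von Stengel, van den Elzen, and Talman (2002). Building on Koller, Megiddo, and von Stengel (1996), they compute a normal form perfect equilibrium, in exact arithmetic, by pivoting on the sequence form. A single pivoting step takes polynomial time. For the number of steps they give experimental evidence, obtained on complete binary trees where each player sees all earlier choices but the most recent one. With random payoffs from 1 to 100, the observed running time is about cubic in the size of the tree.

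Since then, Daskalakis, Goldberg, and Papadimitriou (2009) and Chen, Deng, and Teng (2009) have established that finding an equilibrium of a bimatrix game is PPAD-complete. This does not settle the matter for the test games. When a bimatrix game is written as a tree, the second player knows nothing about the first player's decision. In the test games an information set has at most two nodes, and the uncertainty is resolved by the player's next turn. One might expect some form of backward induction to solve such games in polynomial time. Under standard complexity assumptions, we show that no algorithm does. Zero-sum games with a time lag go back at least to Scarf and Shapley (1957). We know of no earlier hardness result for two-person games with bounded delay and a bounded number of choices.

The proof has to overcome three obstacles. First, a subtree interacts with the rest of the game through only a bounded number of probabilities and payoffs, and unreached subtrees may contain arbitrary threats. We construct a game of hide and seek on a tree in which every equilibrium reaches every node and approximately solves a prescribed system of equations.

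Second, a computation of polynomial length must fit into logarithmic depth, although sibling subtrees receive the same belief from above. The main observation is that a subtree can represent the *inverse* of a function, even a function that is not monotone. In equilibrium, the belief shared by two siblings can then serve as the output of one function and the input of another. A long composition is thereby evaluated along a balanced tree.

Third, the construction uses payoffs with many digits. We generate them from small integers by logarithmically many stages of $2\times2$ games.

The hard problems that we start from are due to Chen and Deng (2009) and Fearnley, Gordon, Mehta, and Savani (2020). For the binary case we pass through the problem of intersecting two plane curves, whose hardness was proved by Hollender, Maystre, and Risse (2026). The closest result on games is that of Deligkas, Fearnley, and Savani (2020) for many-player polymatrix games on trees.

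Section 2 defines the games and states the theorem. Section 3 introduces networks of equations and a game that solves them, and Section 4 shows how to play that game with a delay. Section 5 explains how networks of small depth compute. Sections 6 and 7 encode the two hard problems. Section 8 reduces the payoffs to small integers and completes the proof. Section 9 compares the result with related work.

## 2. Games with delayed observation

Let $m\ge2$ and $d\ge0$. The game form $T(m,d,L)$ is the complete tree in which every play has $L$ moves, each with the choices $0,\dots,m-1$. There are no chance moves. The players alternate, starting with player 1, and their $j$th moves form *round* $j$. Each player remembers his own choices. In round $j$, player 1 also knows the first $j-1-d$ choices of player 2, and player 2 knows the first $j-d$ choices of player 1. They know nothing else, so an information set has at most $m^d$ nodes. The test games of von Stengel, van den Elzen, and Talman (2002, Section 9) have the form $T(2,1,L)$.

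The input of the problem $\mathrm{DELAY}(m,d)$ is a list of $m^L$ payoff pairs from $\{1,\dots,7\}^2$, one for each leaf of $T(m,d,L)$. The output is an exact Nash equilibrium in behavior strategies with rational probabilities. This problem is in PPAD, as it is for all two-person games with perfect recall (see, for example, Farina and Gatti, 2017).

We reduce from two search problems. The first is PPAD-complete (Chen and Deng, 2009).

**Discrete Brouwer.** A Boolean circuit colors the grid $\{0,\dots,M\}^2$ with colors 1, 2, 3, where $M$ is given in binary. The points $(0,j)$ have color 1, the points $(i,0)$ with $i>0$ have color 2, and the other boundary points have color 3. Find a unit square whose corners show all three colors.

The second defines the class UEOPL (Fearnley et al., 2020).

**Unique End of Potential Line.** Given are circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ with $P(0^n)=0^n\ne S(0^n)$, and a circuit $V$ with nonnegative integer values and $V(0^n)=0$. Find one of the following:

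1. $x$ with $P(S(x))\ne x$;
2. $x\ne S(x)$ with $P(S(x))=x$ and $V(S(x))\le V(x)$;
3. $x\ne0^n$ with $S(P(x))\ne x$;
4. $x\ne y$ with $x\ne S(x)$ and $y\ne S(y)$, such that $V(x)=V(y)$ or $V(x)<V(y)<V(S(x))$.

UEOPL is a subclass of PPAD. It contains the P-matrix linear complementarity problem and simple stochastic games (Fearnley et al., 2020). Hubáček and Yogev (2017) constructed instances with a single line that are hard under cryptographic assumptions.

**Theorem 2.1:** *Fix $m\ge2$ and $d\ge1$.*

*(a) If $(m,d)\ne(2,1)$, then $\mathrm{DELAY}(m,d)$ is PPAD-complete.*

*(b) $\mathrm{DELAY}(2,1)$ is UEOPL-hard.*

The hardness applies to every refinement of Nash equilibrium, in particular to normal form perfect equilibrium. Since a pivoting step takes polynomial time, part (b) has the following consequence.

**Corollary 2.2:** *Suppose that some problem in UEOPL has no polynomial-time algorithm. Fix any polynomial-time rule for choosing the starting vector in the algorithm of von Stengel, van den Elzen, and Talman. Then its worst-case number of pivoting steps on $T(2,1,L)$, with integer payoffs from 1 to 100, is not polynomially bounded in the size of the tree.*

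## 3. Networks and their path games

Let $k\in\{1,2\}$, and let $|\cdot|$ be the maximum norm on $\mathbb R^k$. Let $e_1$ be the first unit vector and $e_0=-(1,\dots,1)$. Write $\langle t\rangle=\min(1,\max(0,t))$. A *ramp* is a function $\xi\mapsto\kappa\langle\ell(\xi)\rangle$ on $\mathbb R^k$, where $\kappa$ is rational and $\ell$ is affine with rational coefficients. Constants are ramps.

A *network* of dimension $k$ is a finite rooted tree in which each inner node $v$ has two children $v0$ and $v1$. Each leaf carries a ramp. Each inner node carries rational numbers $\lambda_0,\lambda_1>0$ and $w_0,w_1\ge0$ with $w_0+w_1>0$.

An *$\eta$-solution* gives each node $v$ an input $\xi_v\in\mathbb R^k$ and an output $p_v\in\mathbb R$. The two children of an inner node $v$ have the same input, denoted $\zeta_v$. At a leaf we require

$$|p_v-\kappa\langle\ell(\xi_v)\rangle|\le\eta,\tag{3.1}$$

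and at an inner node

$$|\zeta_v-\xi_v-\lambda_0p_{v0}e_0-\lambda_1p_{v1}e_1|\le\eta,\qquad |p_v-w_0p_{v0}-w_1p_{v1}|\le\eta.\tag{3.2}$$

The solution is *closed* if the input of the root is zero.

Consider a network of depth $D\ge1$ and a rational $\eta\in(0,1]$. We define its *path game*. The choices at an inner node are $0,\dots,k$, and those at a leaf are $0,1$. A *path* starts at the root and makes a choice at each node that it visits. A choice $c\in\{0,1\}$ at an inner node $v$ leads to $vc$. Choice 2, and any choice at a leaf, ends the path.

The two players simultaneously select one path each. We describe their mixed strategies by conditional distributions $\alpha_v$ for player 1 and $\beta_v$ for player 2 on the choices at each node $v$. These are arbitrary at nodes that the player never visits.

Player 2 receives the number of nodes at which both paths make the same choice. He thus wants to follow player 1, much as in the imitation games of McLennan and Tourky (2010).

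The network is encoded in the payoff to player 1. Let $B_v=3|\kappa|+1$ at a leaf and $B_v=3(w_0B_{v0}+w_1B_{v1})$ at an inner node. Let $B\ge1$ be the largest of all the numbers $B_v$ and $\lambda_aB_{va}$. Put

$$R=3^DB,\qquad \delta=\frac{\eta}{24R^2},\qquad \delta_v=36^{-i}\delta\quad\text{for $v$ at depth $i$.}$$

For a node $v=uc$, let $z=\beta_u$ and define

$$\sigma_v=(k+1)\,z(c),\qquad \xi_v=\frac1{\delta_v}\bigl(z(j)-z(0)\bigr)_{j=1,\dots,k}.\tag{3.3}$$

For the root, let $z$ be the uniform distribution, $\sigma_v=1$, and $\xi_v=0$. The input of a node is thus the magnified deviation of player 2 from uniform play at its parent.

Player 1 receives $H(\text{root})$, where $H(v)=\sum_a\alpha_v(a)H(v,a)$ is defined recursively. At a leaf,

$$H(v,a)=\delta_v\kappa r+a\,\varepsilon_v\bigl(\ell(\xi_v)-r\bigr),\qquad r=\sigma_v\beta_v(1),\tag{3.4}$$

where $\varepsilon_v>0$ is chosen so that $\varepsilon_v|\ell(\xi)|\le\delta_v\eta/2$ whenever $|\xi|\le1/\delta_v$.

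At an inner node, let $\mu=w_0/\lambda_0+w_1/\lambda_1$. For $a=0,1$, let $\theta_a=w_a/(\mu\lambda_a)$ and $Q_a=\lambda_aH(va)$, and let $Q_2=0$. For a distribution $y$, write $\varphi_a(y)=y(a)-\theta_0y(0)-\theta_1y(1)$. Then

$$H(v,a)=\mu\,\varphi_a(z)+36\,\mu\,\sigma_v\bigl(Q_a-\varphi_a(\beta_v)\bigr).\tag{3.5}$$

These expressions are affine in each $\alpha_v$ and each $\beta_v$ separately. They are therefore the expectations of their values for deterministic choices. By the next lemma, those values depend only on the two paths. They are computable in time polynomial in the encoding length of the network and $\eta$.

**Lemma 3.1:** *Suppose all choices are deterministic. Let $v$ be the last node common to the two paths, and let $a$ and $b$ be the choices of players 1 and 2 at $v$. The payoffs are determined by $v$, $a$, $b$ and, if $a$ leads to a child $va$, by the choice $a'$ of player 1 at $va$. If $b=2$ and $va$ is an inner node, then it matters only whether $a'=2$.*

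**Proof:** The recursion for $H$ follows the path of player 1. If that path continues to $va$, then $b\ne a$, so $\sigma_{va}=0$. By (3.4) and (3.5), $H(va,a')$ then depends only on $b$ and $a'$. If $z$ is concentrated on $b=2$, then $\varphi_0(z)=\varphi_1(z)=0$. The claim for the payoff to player 2 is clear. ∎

**Lemma 3.2:** *From any Nash equilibrium of the path game, a closed $\eta$-solution of the network can be computed in polynomial time.*

**Proof:** Let $(\alpha,\beta)$ be an equilibrium. Let $H^*(v)$ and $H^*(v,a)$ be the maxima of $H(v)$ and $H(v,a)$ over the strategies of player 1, with $\beta$ fixed. They satisfy (3.4) and (3.5), where from now on $Q_a=\lambda_aH^*(va)$ for $a=0,1$, and $H^*(v)=\max_aH^*(v,a)$. We take the inputs from (3.3) and the outputs $p_v=H^*(v)/\delta_v$.

Since $\theta_0+\theta_1=1$, we have $\theta_0\varphi_0+\theta_1\varphi_1=0$. At an inner node, (3.5) therefore gives

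$$\theta_0H^*(v,0)+\theta_1H^*(v,1)=\delta_v\sigma_v(w_0p_{v0}+w_1p_{v1}).\tag{3.6}$$

Note that $0\le\sigma_v\le3$. Using choice 0 at the leaves and (3.6) at the inner nodes, we obtain by induction

$$p_v\ge-B_v\quad\text{for all }v.\tag{3.7}$$

Call $v$ *active* if both players visit it with positive probability and $\sigma_v\ge1/3$. At an active node, the equilibrium property has two consequences.

(i) If $\alpha_v(a)>0$, then $H^*(v,a)=H^*(v)$. This holds because $H(v)$ enters the payoff to player 1 with a positive coefficient.

(ii) If $\beta_v(c)>0$, then $\alpha_v(c)>0$. Otherwise $c$ would earn player 2 nothing further, while another choice would earn him a positive amount.

We claim that every active node $v$ satisfies $p_v\le B_v$ and that its children, if any, are active. We argue by induction from the leaves.

Let $v$ be an active leaf. If $\ell(\xi_v)>r$, then (i) and (ii) give $\beta_v(1)=1$, so $r=\sigma_v$. If $\ell(\xi_v)<r$, they give $r=0$. Hence $r$ is the point of $[0,\sigma_v]$ nearest to $\ell(\xi_v)$. With (3.4), this shows

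$$|r-\langle\ell(\xi_v)\rangle|\le|\sigma_v-1|,\qquad |p_v-\kappa r|\le\eta/2,\tag{3.8}$$

and so $p_v\le B_v$.

Let $v$ be an active inner node, and let $a$ maximize $\beta_v(a)$. Then $\beta_v(a)\ge1/3$, and $\alpha_v(a)>0$ by (ii). Either $a=2$ or $va$ is active, so in both cases $Q_a\le\delta B\le1/24$. For every choice $c$, (3.7) gives $Q_c\ge-1/24$. By (i), $H^*(v,a)\ge H^*(v,c)$, which by (3.5) implies

$$\beta_v(c)\ge\beta_v(a)-(Q_a-Q_c)-\frac{z(a)-z(c)}{36\,\sigma_v}\ge\frac13-\frac1{12}-\frac1{12}=\frac16 .$$

By (ii), player 1 also uses every choice at $v$. So both children are active, and all $H^*(v,c)$ are equal by (i). Now (3.6) and the equations $H^*(v,j)=H^*(v,0)$ for $j=1,\dots,k$ give

$$p_v=\sigma_v(w_0p_{v0}+w_1p_{v1}),\qquad \zeta_v=\xi_v/\sigma_v+\lambda_0p_{v0}e_0+\lambda_1p_{v1}e_1 .\tag{3.9}$$

In particular $p_v\le B_v$, which proves the claim.

The root is active, hence so is every node. By (3.9), $|\zeta_v|\le3|\xi_v|+2B$, so all inputs have norm at most $R$. For $v=uc$ we have $\sigma_v-1=\sum_{j\ne c}(z(c)-z(j))$. It follows that $|\sigma_v-1|\le4\delta R$ and $|1/\sigma_v-1|\le12\delta R$. Replacing $\sigma_v$ by 1 in (3.9) causes errors of at most $12\delta R^2<\eta$, which gives (3.2). By (3.8), the error in (3.1) is at most $4\delta R^2+\eta/2<\eta$. ∎

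## 4. Playing the path game with a delay

In the path game the players observe nothing. In $T(m,d,L)$ they observe almost everything. The observations are nevertheless useless to them, because a player learns that the paths have separated only after the payoffs are settled.

**Lemma 4.1:** *Let $d\ge1$. Suppose that $k=1$ and $m=2$, or that $k=2$ and $(m,d)\ne(2,1)$. Given the path game of a network of dimension $k$ and depth $D$, one can define rational payoffs on $T(m,d,L)$, with $L=4(D+1)$, so that each Nash equilibrium yields an equilibrium of the path game. Both steps take time polynomial in $m^L$ and the encoding lengths of the data.*

**Proof:** Each player spells out a path with his own moves. If $m\ge k+1$, one move specifies one choice, where a move that is too large stands for the largest choice at the current node. If $m=k=2$, so that $d\ge2$, two consecutive moves specify one choice. At an inner node, a first move 1 means choice 2, and after a first move 0 the second move is the choice. At a leaf, the first move is the choice. Moves after the end of the path are ignored. A play receives the payoffs of the two paths.

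Given a pure strategy, consider the moves that it makes if every observed move of the opponent equals the player's own move in the same round. This is well defined, because a player observes only moves of earlier rounds. Call the path spelled out by these moves the *plan* of the strategy. We claim that two pure strategies yield the same payoffs as their plans.

Let $a_1,a_2,\dots$ and $b_1,b_2,\dots$ be the moves when the two strategies meet. If $a_j=b_j$ for all $j$, the claim is clear. Otherwise let $j$ be the first round with $a_j\ne b_j$. Player 1 observes no difference up to and including round $j+d$, and player 2 none up to and including round $j+d-1$. The moves

$$a_1,\dots,a_{j+d}\qquad\text{and}\qquad b_1,\dots,b_{j+d-1}\tag{4.1}$$

are therefore the same as those that define the plans. It suffices to show that they determine the payoffs.

This is clear if the paths end before the choice to which round $j$ belongs. Otherwise that choice is made at a common node $v$. Different moves there either specify different choices or end both paths, so $v$ is the last common node.

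If $m\ge k+1$, then (4.1) contains both choices at $v$ and the next choice of player 1, and Lemma 3.1 applies.

Let $m=k=2$. Since $d\ge2$, (4.1) contains both choices at $v$ and the first move of the next choice of player 1. If round $j$ is the second of its pair, then (4.1) contains the second move of that choice as well. If round $j$ is the first of its pair and the path of player 1 continues, then player 2 has chosen 2 at $v$. The missing move is then immaterial, by Lemma 3.1 at an inner node and by the coding at a leaf. This proves the claim.

Every path is the plan of some pure strategy. Hence the distributions of plans under a Nash equilibrium form an equilibrium of the path game. They are obtained by multiplying behavior probabilities along each sequence of own moves. ∎

## 5. Computing with networks of small depth

A *formula* is a function $\mathbb R^k\to\mathbb R$ built from ramps by two operations: the sum $g+h$, and the *shift*

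$$(g\triangleleft h)(\xi)=g\bigl(\xi+h(\xi)e_1\bigr).$$

Its depth is the height of the tree that describes it. A rational multiple of a formula is a formula of the same depth. Let $K$ be the product of $1+|\kappa|+\mathrm{Lip}$ over all ramps in a formula, where $\mathrm{Lip}$ is the Lipschitz constant of the ramp. By induction, $K$ bounds the absolute value and the Lipschitz constant of every subformula.

**Lemma 5.1:** *Let $g,h$ be formulas of depth at most $i$, and let $\tau\in(0,1]$ be rational. In time polynomial in $2^i$ and the input length, one can construct a number $\eta\in(0,\tau]$ and networks $N(g)$ and $C(g,h)$ of depth at most $2i+1$ with the following properties. Here $\xi$ and $p$ are the input and output of the root in an arbitrary $\eta$-solution.*

*(a) For $N(g)$, we have $|p-g(\xi)|\le\tau$.*

*(b) For $C(g,h)$, the input $s$ of the children of the root satisfies $|s+h(s)e_1-\xi|\le\tau$ and $|p-g(s)|\le\tau$.*

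**Proof:** Let $K$ be a bound as above for both formulas. Put $\eta=\tau/(13K^2)^{i+1}$ and $\varepsilon=\eta/(2K)$. We join two networks, as children 0 and 1, under a new root of one of two types:

$$\mathrm{Sum}:\ \lambda=(\varepsilon,\varepsilon),\ w=(1,1);\qquad \mathrm{Pass}:\ \lambda=(\varepsilon,1),\ w=(1,0).$$

For a ramp, $N$ is a single leaf. Recursively, define

$$\begin{aligned}N(g+h)&=\mathrm{Sum}\bigl(N(g),N(h)\bigr),\\ C(g,h)&=\mathrm{Pass}\bigl(N(g),N(-h)\bigr),\\ N(g\triangleleft h)&=\mathrm{Pass}\bigl(N(g),C(h,h)\bigr).\end{aligned}$$

Each operation adds at most 2 to the depth.

Suppose that $N(g)$ and $N(\pm h)$ have error at most $E$ for every input, where $\eta\le E\le1$. Their outputs have absolute value at most $2K$, so each term with coefficient $\varepsilon$ in (3.2) has norm at most $\eta$.

In $N(g+h)$, the input of the children is within $3\eta$ of $\xi$. The error of the output is at most $\eta+2(E+3K\eta)\le9KE$.

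In $C(g,h)$, condition (3.2) gives

$$|s+h(s)e_1-\xi|\le3E,\qquad |p-g(s)|\le2E.\tag{5.1}$$

In $N(g\triangleleft h)$, let $\zeta$ be the input of the children and $r$ the output of $C(h,h)$. By (3.2), and by (5.1) for $C(h,h)$, there is a point $s$ with

$$|\zeta-\xi-re_1|\le2E,\qquad |s+h(s)e_1-\zeta|\le3E,\qquad |r-h(s)|\le2E.$$

The middle inequality alone may have many widely separated solutions $s$, but the three together imply $|s-\xi|\le7E$. Hence $|\zeta-\xi-h(\xi)e_1|\le11KE$. The output is within $2E$ of $g(\zeta)$, and therefore within $13K^2E$ of $(g\triangleleft h)(\xi)$.

By induction, the error for a formula of depth $j\le i$ is at most $(13K^2)^j\eta$. This proves (a), and (5.1) proves (b). ∎

We show next that formulas of logarithmic depth can do what polynomial-time algorithms do. Extracting digits at several nearby points is a technique of Daskalakis, Goldberg, and Papadimitriou (2009). Fearnley, Goldberg, Hollender, and Savani (2023) combine such samples by a median, and Deligkas, Fearnley, and Savani (2020) store the wires of a circuit in one number. What we need in addition is the bound on the depth.

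**Lemma 5.2:** *Suppose that a string of length $n$ specifies a function $f:\mathbb R^k\to\mathbb R$, an integer $\Lambda\ge1$ that bounds $|f|$ and the Lipschitz constant of $f$, and rationals $R\ge1$ and $\tau>0$. Suppose that $f$ can be evaluated at rational points in polynomial time. Then one can construct in polynomial time a formula $F$ of depth $O(\log n)$ such that $|F|\le\Lambda$ everywhere and $|F(\xi)-f(\xi)|\le\tau$ for $|\xi|\le R$.*

**Proof:** An *expression* is built from affine functions and $\langle\cdot\rangle$ by sums and by compositions $g\circ h$, where $g$ is an expression in one variable. We regard a function of one variable as a function of the first coordinate $\xi_1$.

On any given box, an expression of depth $i$ agrees with a formula of depth at most $2i+1$. Indeed, on a box an affine function is a ramp plus a constant, and

$$g\circ h=g\triangleleft(h-\xi_1).\tag{5.2}$$

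Here $g$ must be represented on a box that is also large enough to contain the values of $h$. These boxes have polynomial encoding length. To see this, assign the factor 2 to each $\langle\cdot\rangle$, and to each affine function 2 plus the sum of the absolute values of its coefficients. Then $|h(\xi)|$ is at most $\max(1,|\xi|)$ times the product of the factors in $h$.

It therefore suffices to work with expressions. Sum and composition are associative, so a sum or a composition of $M$ expressions needs only $\lceil\log_2M\rceil$ additional levels.

*Digits.* Let $\Delta=1/(2k+1)$. Call $t\ge0$ *clean* if its fractional part is at most $1-\Delta$. For clean $t<2^{l+1}$,

$$t\bmod2^l=t-2^l\bigl\langle1+(t-2^l)/\Delta\bigr\rangle,$$

and the result is clean. By composing these maps for decreasing $l$, we obtain expressions of depth $O(\log M)$ for $t\bmod 2^l$, valid for all clean $t<2^M$. Taking differences, we obtain such expressions for $\lfloor t\rfloor$ and for each binary digit $\mathrm{bit}_l(t)$.

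*Circuits.* Cover $[-R,R]^k$ by a grid with $2^\nu$ points in each coordinate and mesh $\rho=2R/(2^\nu-1)\le\tau/(2\Lambda)$. There is a circuit of NAND gates, constructible in polynomial time, that maps the $k\nu$ digits of the index of a grid point to a binary approximation of $f$ at that point, with error at most $\tau/2$. Number its wires $0,\dots,M-1$ in order of evaluation, with the inputs first.

Store the values of the wires as the digits of an integer $t$, using 0 for wires not yet evaluated. Gate $l$ with input wires $i$ and $j$ is evaluated by the map

$$t\mapsto t+2^l\bigl\langle2-\mathrm{bit}_i(t)-\mathrm{bit}_j(t)\bigr\rangle .$$

Compose these maps, and read the result as an affine combination of the output digits. This is an expression $g$ of depth $O(\log n)$ that maps each grid index to the approximate value of $f$.

*Sampling.* For $|\xi|\le R$, let $t_j=(\xi_j+R)/\rho$. For $i=0,\dots,2k$, consider the expression

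$$F_i(\xi)=g\Bigl(\sum_{j=1}^k2^{(j-1)\nu}\lfloor t_j+i\Delta\rfloor\Bigr).$$

If all its arguments $t_j+i\Delta$ are clean, it uses a grid point within $\rho$ of $\xi$, and so is within $\tau$ of $f(\xi)$. For each $j$, at most one $i$ gives an argument that is not clean. Thus at least $k+1$ of the $2k+1$ values $F_i(\xi)$ are within $\tau$ of $f(\xi)$, and so is their median.

The median is a fixed combination of maxima and minima. It adds only constant depth, since $\max(a,b)=a+c\langle(b-a)/c\rangle$ for any $c>|b-a|$.

Finally, let $F'$ be the resulting formula, and let $\iota(\xi)=2\Lambda\langle(\xi_1+\Lambda)/(2\Lambda)\rangle-\Lambda$. Let $F$ be the formula that represents $\iota\circ F'$ on the box according to (5.2). On the box, $F$ is $F'$ truncated to $[-\Lambda,\Lambda]$, which does not increase the error. Since $F$ is a shift of $\iota$, it is bounded by $\Lambda$ everywhere. ∎

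## 6. Fixed points in the plane

**Lemma 6.1:** *Given an instance of Discrete Brouwer of length $n$, one can construct in polynomial time a number $\eta>0$ and a network of dimension 2 and depth $O(\log n)$, such that each closed $\eta$-solution yields a solution of the instance.*

**Proof:** Give the colors 1, 2, 3 the displacements $(1,0)$, $(0,1)$, $(-1,-1)$. Interpolate bilinearly in each unit square to obtain a vector field $u$ on $[0,M]^2$. A convex combination of only two of these displacements has norm at least $1/3$. It therefore suffices to find a point where $|u|<1/3$.

Let $\pi$ be the coordinatewise projection onto $[0,M]^2$, and let $f(\xi)=\pi(\xi)+u(\pi(\xi))$. By the boundary conditions, $f$ maps grid points into $[0,M]^2$. By convexity, it maps all of $\mathbb R^2$ into that square. Its Lipschitz constant is at most 5.

Apply Lemma 5.2 to $-f_2$ and $f_1-f_2$, with $\Lambda=M+10$, $R=3\Lambda$, and $\tau=1/20$. Call the formulas $F_0$ and $F_1$. Place the networks $N(F_0)$ and $N(F_1)$ of Lemma 5.1, for the same $\tau$, under a root with $\lambda=w=(1,1)$. Let $\eta$ be the smaller of their two tolerances.

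In a closed $\eta$-solution, let the children of the root have input $\zeta$ and outputs $p_0,p_1$. Then

$$|\zeta-(p_1-p_0,\,-p_0)|\le\tau,\qquad |p_a-F_a(\zeta)|\le\tau .$$

Hence $|\zeta|\le2\Lambda+3\tau\le R$, so the formulas are accurate at $\zeta$, and $|\zeta-f(\zeta)|\le5\tau$. Since $\pi$ fixes $f(\zeta)$ and does not increase distances,

$$|u(\pi(\zeta))|=|\pi(\zeta)-f(\zeta)|\le5\tau<1/3 .\qquad∎$$

## 7. Crossing curves

In dimension 1, the analogous fixed point problem is solved by bisection. However, the network $C(g,h)$ of Lemma 5.1 represents the plane curve $s\mapsto(s+h(s),g(s))$, which need not be the graph of a function. A root above two such networks can require the two curves to meet. Hollender, Maystre, and Risse (2026) proved that finding a crossing of two curves is UEOPL-hard. To keep the argument self-contained, we prove this for curves of the particular form that we need.

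Consider an instance of Unique End of Potential Line. Read $x\in\{0,1\}^n$ as an integer, and give it the *position* $2^nV(x)+x$. Positions are distinct, and lie in $\{0,\dots,M\}$ for a number $M\ge1$ of polynomial length.

Whenever $P(S(x))=x$ and $V(S(x))>V(x)$, form the *interval* $[i,j]$ from the position $i$ of $x$ to the position $j$ of $S(x)$. An integer is the left end of at most one interval and the right end of at most one, and these intervals can be found in polynomial time. We may assume that 0 is a left end, since otherwise $0^n$ is a solution of type 1 or 2.

**Lemma 7.1:** *A solution of the instance can be computed from any of the following:*

*(a) a right end that is not a left end;*

*(b) a left end other than 0 that is not a right end;*

*(c) an interval, together with an end of another interval in its interior.*

**Proof:** In (a), let $x$ be the string at that position. Then $P(x)\ne x$. If $x$ is not a solution of type 1, then $P(S(x))=x$ and hence $S(x)\ne x$. Since no interval starts at $x$, it is a solution of type 2.

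In (b), if the string $x$ is not a solution of type 3, then $y=P(x)$ satisfies $S(y)=x\ne y$ and $P(S(y))=y$. Since no interval ends at $x$, the string $y$ is a solution of type 2.

In (c), let the interval lead from $x$ to $S(x)$, and let $y$ be the string at the interior position. By (a), we may assume that intervals start at $y$ and at $S(x)$. As $V(x)\le V(y)\le V(S(x))$, one of the pairs $(x,y)$ and $(S(x),y)$ is a solution of type 4. ∎

We define two continuous curves $\Gamma_0,\Gamma_1:\mathbb R\to\mathbb R^2$. Each follows a *base line* and makes one *detour* for every interval. The base line of $\Gamma_0$ is $\Gamma_0(s)=(s,5)$. That of $\Gamma_1$ is $\Gamma_1(s)=(s,6)$ for $s\le-1$ and $\Gamma_1(s)=(s,2)$ for $s>-1$.

For an interval $[i,j]$, write $I=10i$ and $J=10j$. On the parameter range $[I-1,I+3]$, the curve $\Gamma_1$ leaves its base line and follows the polygonal path

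$$(I-1,2),\ (I-1,6),\ (J-2,6),\ (J-2,3),\ (I+3,3),\ (I+3,2).\tag{7.1}$$

For $i=0$, the first vertex is replaced by $(-1,6)$. On the parameter range $[J-3,J+1]$, the curve $\Gamma_0$ follows

$$(J-3,5),\ (J-3,4),\ (I+2,4),\ (I+2,1),\ (J+1,1),\ (J+1,5).\tag{7.2}$$

Each edge takes one fifth of the parameter range. The detours leave open gaps $(I-1,I+3)$ and $(J-3,J+1)$ in the respective base lines.

**Lemma 7.2:** *From rational $s_0,s_1$ with $|\Gamma_0(s_0)-\Gamma_1(s_1)|<1$, a solution of the instance can be computed in polynomial time.*

**Proof:** Both curves consist of horizontal and vertical segments and rays with integer endpoints. Two such pieces at distance less than 1 intersect. The parameters tell us whether each piece belongs to a base line or to a detour, and in the latter case to which interval. The two base lines are disjoint, so three cases remain.

Suppose a detour (7.1) meets the base line of $\Gamma_0$. It has height 5 only at abscissa $J-2$ and, if $i\ne0$, at $I-1$. The first point lies in a gap. So does the second if $i$ is a right end. Hence Lemma 7.1(b) applies to $i$.

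Suppose a detour (7.2) meets the base line of $\Gamma_1$. It never has height 6, and has height 2 only at $I+2$ and $J+1$. The first point lies in a gap. So does the second if $j$ is a left end. Hence Lemma 7.1(a) applies to $j$.

Suppose the detour (7.1) for $[i,j]$ meets the detour (7.2) for $[i',j']$. Their horizontal edges have different heights, and their vertical edges have different abscissas modulo 10. So a horizontal edge of one meets a vertical edge of the other, which is possible only at height 3 or 4. At height 3, the range $[I+3,J-2]$ contains $I'+2$ or $J'+1$, so $i'$ or $j'$ is interior to $[i,j]$. At height 4, the range $[I'+2,J'-3]$ contains $I-1$ or $J-2$, so $i$ or $j$ is interior to $[i',j']$. Hence Lemma 7.1(c) applies. ∎

**Lemma 7.3:** *Given an instance of Unique End of Potential Line, one can construct in polynomial time a number $\eta>0$ and a network of dimension 1 and logarithmic depth, such that each closed $\eta$-solution yields a solution of the instance.*

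**Proof:** Write $\Gamma_a(s)=(s+h_a(s),g_a(s))$. The functions $g_a$ and $h_a$ can be evaluated in polynomial time, and $\Lambda=20M$ bounds their absolute values and Lipschitz constants. Let $G_a$ and $H_a$ be the formulas from Lemma 5.2 for $R=9\Lambda^2$ and $\tau=1/20$. Place the networks $C(G_0,H_0)$ and $C(G_1,H_1)$ of Lemma 5.1, for the same $\tau$, under a root with $\lambda=(4\Lambda,4\Lambda)$ and $w=(1,1)$. Let $\eta$ be the smaller of their two tolerances.

A closed $\eta$-solution contains numbers $\zeta,p_0,p_1,s_0,s_1$ with

$$|\zeta-4\Lambda(p_1-p_0)|\le\tau,\qquad |s_a+H_a(s_a)-\zeta|\le\tau,\qquad |p_a-G_a(s_a)|\le\tau .\tag{7.3}$$

The formulas are bounded by $\Lambda\ge20$, so $|s_a|\le8\Lambda^2+9\Lambda+2\le R$. Hence $\Gamma_a(s_a)$ is within $2\tau$ of $(\zeta,p_a)$.

If $\zeta>\Lambda$, both points lie to the right of all detours. There $\Gamma_1$ has height 2 and $\Gamma_0$ has height 5, so $p_1<p_0$, contrary to (7.3). If $\zeta<-\Lambda$, the heights are 6 and 5, so $p_1>p_0$, again contrary to (7.3). Thus $|\zeta|\le\Lambda$, which gives $|p_1-p_0|\le1/2$. The two points have distance at most $1/2+4\tau<1$, and Lemma 7.2 applies. ∎

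## 8. Small integer payoffs

It remains to replace the long rational payoffs by short games. A *term* is either a rational constant or a quadruple $[t_1,t_2;t_3,t_4]$ of terms whose values satisfy $\min(t_1,t_2)>\max(t_3,t_4)$. The value of the quadruple is

$$\frac{t_1t_2-t_3t_4}{t_1+t_2-t_3-t_4}.$$

This is the value of the $2\times2$ zero-sum game with $t_1,t_2$ on one diagonal and $t_3,t_4$ on the other. The *shape* of a term is its underlying ordered tree.

An increasing affine map, applied to all constants of a term, acts in the same way on its value. The negative of a term is obtained recursively as $[-t_3,-t_4;-t_1,-t_2]$.

**Lemma 8.1:** *For each $n\ge2$ there are a number $c>0$ and a shape of depth $O(\log n)$ with the following property. For every integer $0\le y<2^n$, one can construct in polynomial time a term of that shape with value $4+cy$ and with constants in $\{1,\dots,7\}$.*

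**Proof:** We use the identities

$$[u+b,\,v+b;\ u-b,\,v-b]=\frac{u+v}2\qquad\text{for }|u-v|<2b,\tag{8.1}$$

$$[2+s,\,2-s;\ -2+t,\,-2-t]=\frac{t^2-s^2}8\qquad\text{for }|s|,|t|\le1.\tag{8.2}$$

Given terms with values $u,v\in[-1,1]$, we form their average by (8.1) with $b=2$. We form $u*v=uv/8$ by (8.2) with $t=(u+v)/2$ and $s=(u-v)/2$. The results lie in $[-1,1]$. Integer constants remain integers, and each level adds at most 2 to their largest absolute value.

Let $X_0=1$, let $Z_0$ be the average of 0 and 1, and let $X_{i+1}=X_i*X_i$ and $Z_{i+1}=Z_i*Z_i$. Then $Z_i=2^{-2^i}X_i$. For a string of $2^i$ binary digits, define $Y_i$ as follows. The term $Y_0$ is the digit itself. For a string with halves $\omega'$ and $\omega''$, let

$$Y_{i+1}(\omega'\omega'')=\tfrac12\bigl(Y_i(\omega')*X_i+Y_i(\omega'')*Z_i\bigr).$$

By induction, $Y_i(\omega)$ is the integer with digits $\omega$, times a positive factor that depends only on $i$. Its shape does not depend on $\omega$. Its depth is at most $3i+1$, and its constants are integers of absolute value at most $6i+3$.

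Take $i=\lceil\log_2n\rceil$ and the least $r$ with $2^r\ge6i+3$, and divide all constants by $2^r$. They are now multiples of $2^{-r}$ in $[-1,1]$.

We claim that for all $j\ge0$, every multiple $u$ of $2^{-j}$ with $|u|\le1+2^{1-j}$ is the value of a complete term of depth $j$ with integer constants in $[-3,3]$. This is clear for $j=0$. For $j\ge1$, let $b=2^{1-j}$, and round $u$ down and up to multiples $u'$ and $u''$ of $b$. Then $u$ is their average, given by (8.1). The four entries $u'\pm b$ and $u''\pm b$ are multiples of $b$ of absolute value at most $1+2b$, so the induction hypothesis applies to them.

Replace every constant by such a term of depth $r$, and then add 4 to all constants. ∎

**Lemma 8.2:** *Fix $m\ge2$ and $d\ge1$. Consider a game on $T(m,d,L)$, with $L$ even, that has rational payoffs and encoding length $n$. One can construct in polynomial time a game on $T(m,d,L+O(\log n))$ with payoffs in $\{1,\dots,7\}$, such that every Nash equilibrium in behavior strategies restricts, on the first $L$ moves, to a Nash equilibrium of the given game.*

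**Proof:** By an increasing affine map, make all payoffs nonnegative integers of polynomial length. By Lemma 8.1, after a further such map, every payoff is the value of a term of one common shape. These maps preserve the equilibria.

After the first $L$ moves, play continues in *stages* of $d+1$ rounds each. The first $d$ rounds of a stage do not affect the payoffs. In the last round, player 1 selects a row and player 2 a column, where all positive moves select the second row or column.

At the start of a stage each player has a current term, initially the term for his payoff in the given game. If these terms are $[t_1,t_2;t_3,t_4]$ and $[t_1',t_2';t_3',t_4']$, the next pair of terms is the selected cell of

$$\begin{pmatrix}(t_1,t_3')&(t_3,t_1')\\ (t_4,t_2')&(t_2,t_4')\end{pmatrix}.\tag{8.3}$$

For the two terms in a cell to have the same shape, the two pairs of a quadruple must have matching shapes. We check that Lemma 8.1 provides this. Call a term *symmetric* if, in each of its quadruples, $t_1$ has the shape of $t_3$ and $t_2$ has the shape of $t_4$. Negation preserves the shape of a symmetric term. Hence, for symmetric $u$ and $v$, the average (8.1) is symmetric. So is $u*v$, because $\pm s$ and $\pm t$ in (8.2) all have the same shape. Replacing all constants by complete terms of equal depth preserves symmetry. The two players therefore reach constants at the same stage. These constants are their payoffs, and any remaining moves are ignored.

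Consider (8.3) as a $2\times2$ game with the values as payoffs. Player 1 strictly prefers to match and player 2 strictly prefers not to, so every equilibrium is completely mixed. Each player also has an *equalizing* mixed strategy that earns him exactly the value of his term, whatever the opponent does. In a completely mixed equilibrium all strategies of a player earn the same. The equilibrium payoffs of (8.3) are thus the values of the current terms.

Let $h$ be the history up to and including the first move of a stage. In the last round of that stage, each player knows $h$ and his own later moves, and nothing else. This has two consequences. First, given $h$, the row and the column are selected independently. Second, a player knows the current terms when he makes his selection. By equalizing in every stage from then on, he obtains exactly the value of his current term against any behavior of the opponent.

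Now fix a Nash equilibrium. We claim that for each such $h$ of positive probability, the expected payoffs given $h$ are the values of the current terms. This is clear if the terms are constants. Otherwise, by backward induction over the stages, every cell selected with positive probability yields its values. A player can deviate after $h$ to either selection and equalize afterwards. This changes only plays through $h$, and earns him his payoff in (8.3) for that selection. So the distributions of the row and the column form an equilibrium of (8.3), and the claim follows.

By the claim for the first stage, the equilibrium payoffs equal the payoffs of the restricted strategies in the given game. Any deviation in the given game, followed by equalizing, earns the same payoff in the new game. No such deviation is therefore profitable. ∎

**Proof of Theorem 2.1:** Membership in PPAD was noted in Section 2. For (a), take the network of Lemma 6.1, and for (b), that of Lemma 7.3. Form its path game, write that game on $T(m,d,L)$ by Lemma 4.1, and apply Lemma 8.2. All depths are logarithmic in the length of the original instance, so the complete tree and its payoffs can be listed in polynomial time.

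By Lemmas 8.2, 4.1, and 3.2, in that order, any Nash equilibrium of the resulting game yields a closed $\eta$-solution of the network in polynomial time. By Lemma 6.1 or Lemma 7.3, this yields a solution of the original instance. ∎

## 9. Comparison with other hardness results

Goldberg, Papadimitriou, and Savani (2013) showed that it is PSPACE-complete to compute the particular equilibrium of a bimatrix game that the van den Elzen–Talman algorithm selects. Theorem 2.1 concerns any equilibrium, found by any method, and it fixes the information structure. By Theorem 2.1(a), every bimatrix game reduces in polynomial time to a game in which each player overlooks only the opponent's last choice among three.

Elkind, Goldberg, and Goldberg (2006) proved PPAD-hardness for graphical games of bounded pathwidth. Deligkas, Fearnley, and Savani (2020) proved it for polymatrix games on trees with twenty actions per player, using two-dimensional fixed points as in Mehta (2018). They place the successive steps of a computation along a long path of players. A complete game tree has no such path, which is why we need the balanced composition of Lemma 5.1. Our games also have only two players, and the equilibrium conditions place no restriction of optimality on unreached subtrees. This is handled by the lower bound (3.7), which holds at every node, whether or not it is reached.

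The theorem has three limitations. It concerns exact equilibria: the signals in (3.3) are exponentially small, so it gives no hardness for approximation with inverse polynomial error. It concerns general payoffs: zero-sum games are solved in polynomial time by linear programming on the sequence form (von Stengel, 1996). And it concerns the worst case, so it does not contradict the experiments that motivated it. Indeed, if the payoffs on $T(2,1,L)$ are independent and uniform on $\{1,\dots,100\}$, then with probability $1-(1-10^{-4})^{2^L}$ some leaf pays 100 to both players, and playing toward that leaf is a Nash equilibrium.

The exact complexity of $\mathrm{DELAY}(2,1)$ remains open. We have shown that it is UEOPL-hard and lies in PPAD, but not that it is complete for either class.
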